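# Instance-optimal estimation in the directed mixed membership stochastic blockmodel

Claude

*Autonomous unpublished manuscript*

**Abstract.** The directed mixed membership stochastic blockmodel (DiMMSB) gives each node one membership vector as a sender and another as a receiver. Existing theory bounds the estimation error up to constants. It does not determine how well a given network can be estimated, or what is lost by treating the two roles separately. We compare estimators with an oracle that is told every parameter of the network except the order of the nodes. Our polynomial-time algorithm, PoolSP, matches the oracle's mean squared error on every network, up to a vanishing fraction of the minimax risk, when a product of signal-to-noise ratios is small compared with the number of nodes. We prove that no estimator can do so otherwise. For $n$ nodes, $K$ well-separated communities and average degree $d\to\infty$, the necessary and sufficient condition is $d^{K-1}=o(n)$. Memberships are deterministic, the degree may diverge arbitrarily slowly, and weak signals and rectangular matrices are covered. We assume comparable connection probabilities and a constant fraction of pure nodes.

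**Keywords:** community detection; compound decision; instance optimality; overlapping directed network; vertex hunting

## 1. Introduction

In a citation or hyperlink network, a node usually belongs to several communities. The communities to which it sends edges may differ from those from which it receives them, but the two are often related. A good estimator should use this relation without being told what it is.

For undirected networks, the standard model of overlap is that of Airoldi et al. [1]. Spectral methods fit it by locating a simplex in the leading eigenvectors [2, 3, 4]. Minimax rates are known [5, 6], and the vertices can be denoised by averaging over nodes selected as pure [7].

For directed and bipartite networks, Qing and Wang [8] introduced DiMMSB and the algorithm DiSP, which estimates the two membership matrices separately from the left and right singular vectors. They prove consistency and argue that their bounds have optimal order. However, three of their four real networks show only slight asymmetry, and a method that separates the two roles cannot benefit from this. Worst-case rates do not register such a loss, nor the benefit of any other structure in the memberships.

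We therefore ask for the best accuracy on each individual network. Our benchmark is an oracle that knows the connectivity matrix and the complete list of pairs (sending membership, receiving membership). It only has to decide which node carries which pair. Our contributions are as follows.

- **Optimal algorithm.** PoolSP matches this oracle to first order, with no prior on the memberships (Theorem 1). It is therefore minimax to first order over every subclass closed under reordering nodes. Allowing the two memberships to differ costs nothing asymptotically, even when they are equal.
- **Exact risk.** The optimal risk equals, to first order, the Bayes risk of an explicit experiment on a single node (Theorem 1).
- **Sharp threshold.** We give a necessary and sufficient condition for matching the oracle (Theorem 2). The condition fails when the signal is too *strong*.
- **Cost of separating the roles.** On some networks, every method that treats rows and columns as unrelated, including DiSP, is worse than PoolSP by an unbounded factor (Corollary 2).

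The closest earlier result is empirical Bayes PCA [9]. It matches a Bayes message passing algorithm for Gaussian spiked matrices with a fixed signal-to-noise ratio and fixed limiting priors. Exact optimal accuracy is also known for sparse block models with random, unmixed labels [10, 11]. The one-step estimator of [12] is efficient for each latent position separately, but does not exploit their empirical distribution.

Our benchmark comes from compound decision theory [13] and instance-optimal learning [14]. For independent observations with a known likelihood, such oracles are compared with coordinatewise rules in [15, 16]. For Gaussian means, regret bounds involving the volume of the support, with logarithmic factors, appear in [17]. In a network, each node's likelihood depends on all the other unknown memberships, and the simplex must be located more accurately than any single node can be. Two of our devices have precedents: regression on a held-out replicate [18], and the use of Laplace transforms to find the edge of a noisy sample [19].

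Section 2 defines the model and the benchmark. Section 3 presents the algorithm, Section 4 states the results, and Section 5 discusses their limits. Proofs are in the appendices.

***Notations.*** $\Delta$ is the probability simplex in $\mathbb R^K$, with vertices $e_k$. The Euclidean and spectral norms are written $\|\cdot\|$. Entropy and mutual information are $\mathsf H$ and $\mathsf I$, and $\operatorname{mmse}(\xi\mid T)=\mathbb E\|\xi-\mathbb E[\xi\mid T]\|^2$. We fix $K\ge2$ and $0<b\le1/(2K)$. Positive constants $c,C$ depend only on $K,b$, while $c_L,C_L$ may also depend on a tuning parameter $L$. A matrix is *well conditioned* if its singular values lie in $[c,C]$.

## 2. The model

Let $x_1,\dots,x_n\in\Delta$ be the rows of $\Pi_r$, and let $y_1,\dots,y_{n_c}\in\Delta$ be the rows of $\Pi_c$. Under DiMMSB, the entries of $A\in\{0,1\}^{n\times n_c}$ are independent, with
$$\mathbb EA=\Omega=\rho\,\Pi_rB\Pi_c^\top .$$
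We call a choice of parameters an *instance*, and treat two cases together.

- **Case D (directed).** Here $n_c=n$, and row $i$ and column $i$ are the same node. Its *label* is $\xi_i=(x_i,y_i)\in\mathcal X=\Delta\times\Delta$.
- **Case B (bipartite).** Rows and columns are different nodes. We estimate the labels $\xi_i=x_i\in\mathcal X=\Delta$. Column memberships are handled by transposition.

### 2.1. Identifiability and the oracle

We assume throughout:

- **(I1)** $B$ has rank $K$ and entries in $[b,1]$, and $\rho\le1/2$.
- **(I2)** For each $k$, at least $bn$ of the $x_i$ and at least $bn_c$ of the $y_j$ equal $e_k$.
- **(I3)** $\log n_c\le\sqrt n$. This is automatic in Case D.

Mixed nodes are unrestricted and may lie arbitrarily close to pure ones.

Let $\mathcal P$ range over permutations of the communities, acting separately on $x$ and $y$ in Case D. The loss and risk are
$$\mathcal L=\min_{\mathcal P}\frac1n\sum_{i=1}^n\|\mathcal P\hat\xi_i-\xi_i\|^2,\qquad R(\hat\xi)=\mathbb E\mathcal L .$$

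**Definition 1.** Assign the labels of an instance to the $n$ nodes in uniformly random order, and then generate $A$. The *oracle risk* $R^*$ is the infimum of $\mathbb E\mathcal L$ over estimators that know the instance but not the order.

In Case B this oracle knows $\Pi_c$ exactly. Any estimator that ignores the names of the nodes has risk at least $R^*$, even if it was designed for that instance.

**Definition 2.** Draw $\xi$ uniformly from $\xi_1,\dots,\xi_n$. Observe a new row with independent $\mathrm{Bernoulli}(\rho x^\top By_j)$ entries. In Case D, also observe a new column with independent $\mathrm{Bernoulli}(\rho x_j^\top By)$ entries. The *one-node risk* $G$ is the mmse of $\xi$ in this experiment, with the instance known.

### 2.2. Sparsity scaling

Put
$$d=\rho n_c,\qquad \gamma=\rho\min(n,n_c)\,\sigma_K^2(B).$$
We require $\gamma$ to be large. This is the signal condition of [8] without its logarithmic factor.

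For a difference $u=(u_r,u_c)$ of labels, define
$$\|u\|_*^2=d\big(\|B^\top u_r\|^2+\|Bu_c\|^2\big),$$
omitting the second term in Case B. Labels at $*$-distance of order one are barely distinguishable from a node's edges.

Differences of labels span a space of dimension $p=2(K-1)$ in Case D and $p=K-1$ in Case B. Let $s_1\ge\dots\ge s_p$ be the eigenvalues of $\|\cdot\|_*^2$ on this space. Set
$$s=s_p,\qquad \mathcal V=(s_1\cdots s_p)^{1/2}.$$
Then $\sqrt s\,\|u\|\le\|u\|_*$ and $\gamma\le s\le K^2d$. The minimax risk has order $1/s$ (Remark 1).

Let $\mathcal N$ be the least number of unit $*$-balls, centred in $\mathcal X$, that cover $\{\xi_1,\dots,\xi_n\}$. For $s\ge1$, every instance has $\mathcal N\le C\mathcal V$.

## 3. A spectral algorithm

We give each node a *signature*: its rounded numbers of neighbours in finitely many regions of the spectral embedding. Ideally, we would estimate $\xi_i$ by the average true label of the nodes with the same signature. No other function of the signature has smaller squared error. Held-out edges estimate this average without bias, up to a linear map, and vertex hunting recovers the map.

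Fix an integer $L$ and put $\eta=1/L$. Let $\mathcal F$ be a finite $\eta^2$-net of the ball of radius $\sqrt{2/b}$ in $\mathbb R^K$, and put $h=\eta^2/|\mathcal F|$. Let $\mathcal U$ be a finite net of the unit sphere whose mesh is a small constant depending on $K,b$.

**Algorithm 1 (PoolSP).** The input is $A,K,b,\rho,L$. Shuffle the rows and columns uniformly, and cut them into nearly equal folds $I_1,\dots,I_L$ and $J_1,\dots,J_L$. In Case D use one shuffle, so that $I_l=J_l$.

For each $l$, put $I=I_l$, $H_1=J_{l+1}$ and $H_2=J_{l+2}$, with indices modulo $L$. Let $H_0$ contain the other columns outside $J_l$. Run the following steps.

1. **PCA step.** Delete rows $I$ and columns $J_l$. Zero out all rows and columns with more than $4\rho(n+n_c)$ ones, and call the result $A^\circ$. Compute its top $K$ right singular vectors, scaled to have mean square entry one. Round row $j$ of this embedding to the nearest $g_j\in\mathcal F$.

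   For $e=1,2$, put $Y_i^e=\sum_{j\in H_e}A(i,j)g_j$, using $A^\circ$ when $i\notin I$. Let $\bar Y^e$ be the mean of $(Y_i^e)_{i\notin I}$. Let $W_e$ map these points to their top $K-1$ principal components, scaled to unit variance. Set
   $$Z_i^e=\big(1,\;W_e(Y_i^e-\bar Y^e)\big)\in\mathbb R^K.$$

2. **Vertex Hunting (VH) step.** Put $\beta=L/(\|W_2\|\sqrt{\rho|H_2|})$. For $u\in\mathcal U$, compute
   $$w_i(u)=\exp(\beta u^\top Z_i^2),\qquad \hat v(u)=\frac{\sum_{i\in I}w_i(u)Z_i^1}{\sum_{i\in I}w_i(u)}.$$
   Apply successive projection (SP) [20] to the points $\hat v(u)$. The $K$ selected points are the columns of $\hat M$.

3. **Membership Reconstruction (MR) step.** For $i\in I$ and $g\in\mathcal F$, put
   $$D_i(g)=\sum_{j\in H_0:\,g_j=g}A(i,j),\qquad T_i=\Big(\big\lfloor D_i(g)/(h\sqrt d)\big\rfloor\Big)_{g\in\mathcal F}.$$
   In Case D, compute all these quantities for $A^\top$ too. Concatenate the two versions of $T_i$ and of $Z_i^e$, and make $\hat M$ block diagonal.

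   Let $\bar Z_i$ be the average of $Z_j^1$ over $\{j\in I:T_j=T_i\}$. Output the projection $\hat\xi_i$ of $\hat M^{-1}\bar Z_i$ onto $\mathcal X$.

Finally, permute the communities of run $l$ so that its vectors $\hat M^{-1}Z_j^1$, $j\notin I_1\cup I_l$, best match those of run 1 in least squares. If a step is undefined, output arbitrary points of $\mathcal X$.

The cost is $L$ truncated SVDs and $O_L(nn_c+n\log n)$ further operations. Since $B$ is not normalized, knowing $\rho$ only means knowing the order of the edge density.

## 4. Theoretical results for PoolSP

Fix $L\ge L_0(K,b)$ and one run, and put $m=|I|$. Let $\mathcal B$ record the submatrix used in the SVD and the labels outside $I$. In Case B it also records the column shuffle. Given $\mathcal B$, the labels in $I$ are a uniform arrangement of a known list.

Lemmas 1–4 hold once $\gamma$ is large in terms of $L,K,b$. Lemmas 3 and 4 also require $\mathcal N/n$ to be small in terms of these constants. The symbol $o(1)$ refers to these limits, uniformly over instances. In Case D, statements about the sending side also hold for the receiving side.

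**Lemma 1 (Embedding).** There is an event $\mathcal G$, determined by $\mathcal B$, with $\mathbb P(\mathcal G^c)=o(1/s)$, on which the following hold.

(a) In every fold, each community has a fraction at least $b/2$ of pure nodes.

(b) There is a well-conditioned $Q$ such that, for $H=H_0,H_1,H_2$,
$$\frac1{|H|}\sum_{j\in H}\|g_j-Qy_j\|^2\le3\eta^4 .$$
Moreover, $\Gamma_H=|H|^{-1}\sum_{j\in H}g_jy_j^\top$ is well conditioned.

(c) For $e=1,2$, we have $\|W_e\|\le C/(\eta\sqrt{ds})$. There is a well-conditioned $M_e$, determined by $\mathcal B$, with $n^{-1}\sum_{i\notin I}\|Z_i^e-M_ex_i\|^2=o(1)$ and
$$Z_i^e=M_ex_i+\sum_{j\in H_e}(A-\Omega)(i,j)\,(0,W_eg_j),\qquad i\in I.$$

(d) There is an $\mathcal X$-valued function $\tilde\xi$, determined by $\mathcal B$, such that a node in $I$ with any label $\xi\in\mathcal X$ has a signature $T$ satisfying $\mathbb E\|\tilde\xi(T)-\xi\|_*^4\le C$.

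Write $M$ for $M_1$, or for its block diagonal version in Case D. The next lemma locates the vertices below the noise level $s^{-1/2}$.

**Lemma 2 (Vertices).** Put $\varepsilon=\min\{1,\min_{\mathcal P}\|\hat M-M\mathcal P\|\}$. On $\mathcal G$, we have $\mathbb E[\varepsilon^2\mid\mathcal B]\le C\eta/s$.

**Lemma 3 (Pooling).** Let $\bar\xi_i$ be the average of $\xi_j$ over $\{j\in I:T_j=T_i\}$, and let $\mathcal P$ attain the minimum in Lemma 2. On $\mathcal G$,
$$\mathbb E\Big[\frac1m\sum_{i\in I}\|\mathcal P\hat\xi_i-\bar\xi_i\|^2\Bigm|\mathcal B\Big]\le\frac{C\eta}s .$$

Fix a maximal $\eta$-separated subset of the labels in the $*$-norm. It has $\mathcal N'\le(3L)^p\mathcal N$ points. Let $q_i$ be its nearest point to $\xi_i$, with ties broken by a fixed rule. The key lemma says that the entire network reveals almost nothing more about $q_i$ than the signature does, even to the oracle.

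**Lemma 4 (Sufficiency).** Conditionally on any value of $\mathcal B$ in $\mathcal G$, we have $\mathsf I(q_i;A\mid T_i)\le C\eta$ for $i\in I$.

These lemmas give our first main result.

**Theorem 1 (Instance optimality).** For every $\epsilon>0$ there are $L$ and $\delta>0$, depending only on $\epsilon,K,b$, such that every instance with $\gamma\ge1/\delta$ and $\mathcal N\le\delta n$ satisfies
$$R^*\le R(\mathrm{PoolSP})\le R^*+\frac\epsilon s,\qquad |R^*-G|\le\frac\epsilon s .$$

The maximum risk of any estimator over all orderings of an instance is at least $R^*$. This proves the following.

**Corollary 1.** Take any class of instances with common $n,n_c,\rho,B$ that satisfy the conditions of Theorem 1, and suppose it is closed under reordering nodes. The maximum risk of PoolSP exceeds the minimax risk of that class by at most $\epsilon/s$.

The next lemma shows how much $R^*$ depends on the instance. Put $c_0=1/(4K^2)$. Call an instance *anchored* if it consists of:

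- groups of sizes $n_1>\dots>n_K\ge n/(2K)$, with $n_k-n_{k+1}\ge c_0n$, where group $k$ has label $(e_k,e_k)$, or $e_k$ in Case B;
- at most $c_0n/20$ other nodes, whose labels are within distance $1/(2K)$ of the centre of $\mathcal X$.

**Lemma 5.** Let $\gamma\to\infty$.

(a) Suppose there are $k$ disjoint pairs of nodes with $\|\xi_i-\xi_j\|_*\le1$ and $\sqrt s\,\|\xi_i-\xi_j\|\ge\alpha$. Then $sR^*\ge c\alpha^2k/n$.

(b) In an anchored instance, let $r_i$ be the $*$-distance from $\xi_i$ to the nearest different label. Then $sR^*\le Cn^{-1}\sum_ir_i^{-2}+o(1)$.

**Remark 1.** Let $v$ be a unit eigenvector for $s$. Two large groups whose labels differ by $v/\sqrt s$ give $R^*\ge c/s$. Appendix C shows that $R(\mathrm{PoolSP})\le C_L/s$ whatever $\mathcal N$ is. Thus $1/s$ is the minimax order. Whenever Lemma 5(a) applies with $k\asymp n$ and $\alpha\asymp1$, Theorem 1 makes the *ratio* $R(\mathrm{PoolSP})/R^*$ arbitrarily close to one.

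Our second main result shows that the entropy condition cannot be relaxed.

**Theorem 2 (Sharp threshold).** Take any sequence $(n,n_c,\rho,B)$ satisfying (I1) and (I3), with $\gamma\to\infty$. Define
$$\mathfrak R=s\cdot\inf_{\hat\xi}\ \sup_{(\Pi_r,\Pi_c)\text{ satisfying (I2)}}\big\{R(\hat\xi)-R^*\big\},$$
where the estimator may know $B$ and use unlimited computation. Then
$$\mathfrak R\ge c\min\{1,\mathcal V/n\}-o(1),$$
and $\mathfrak R\to0$ **if and only if** $\mathcal V=o(n)$.

**Remark 2.** The threshold takes the following forms. The second row is the standard network of [8].

| Connectivity | Case D | Case B |
|---|---|---|
| $\sigma_K(B)\asymp1$ | $(n\rho)^{K-1}=o(n)$ | $(n_c\rho)^{K-1}=o(n^2)$ |
| $B=\lambda I_K+(1-\lambda)\mathbf 1\mathbf 1^\top$ | $(n\rho\lambda^2)^{K-1}=o(n)$ | $(n_c\rho\lambda^2)^{K-1}=o(n^2)$ |

On structured instances, PoolSP automatically works in a wider range. In Case D, $\Pi_r=\Pi_c$ gives $\mathcal N\le Cd^{(K-1)/2}$. If each node has at most $k$ communities in each role, then $\mathcal N\le Cd^{k-1}$.

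**Corollary 2.** In Case D, take any sequence as in Theorem 2. There are instances on which PoolSP, with $L\to\infty$ slowly enough, has risk $o(1/s)$, while every estimator equivariant under separate permutations of rows and columns has risk at least $c/s$. This includes DiSP with ties broken at random.

## 5. Discussions

Below the threshold, the full list of memberships, including the relation between sending and receiving, has no first-order value as side information. At or above it, a positive fraction of the nodes can each be alone in their part of the label space. The oracle can identify these nodes and look up their labels, whereas an estimator has nothing to pool.

Our results are asymptotic. The constant $\delta$ supplied by the proof is very small, and we report no numerical experiments. Conditions (I1) and (I2) are stronger than the identifiability conditions of [8], and our loss is an average squared error rather than their node-wise $\ell_1$ error. We do not treat degree correction, growing $K$, a vanishing fraction of pure nodes, or the exact risk at a fixed value of $\gamma$.

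## References

1. E. Airoldi, D. Blei, S. Fienberg, E. Xing. Mixed membership stochastic blockmodels. *JMLR*, 2008.
2. J. Jin, Z. T. Ke, S. Luo. Mixed membership estimation for social networks. arXiv:1708.07852.
3. M. Panov, K. Slavnov, R. Ushakov. Consistent estimation of mixed memberships with successive projections. arXiv:1707.01350.
4. X. Mao, P. Sarkar, D. Chakrabarti. Estimating mixed memberships with sharp eigenvector deviations. arXiv:1709.00407.
5. J. Jin, Z. T. Ke. A sharp lower bound for mixed-membership estimation. arXiv:1709.05603.
6. Z. T. Ke, J. Wang. Optimal network membership estimation under severe degree heterogeneity. arXiv:2204.12087.
7. F. Noskov, M. Panov. Optimal noise reduction in dense mixed-membership stochastic block models under diverging spiked eigenvalues condition. arXiv:2307.14530.
8. H. Qing, J. Wang. Directed mixed membership stochastic blockmodel. arXiv:2101.02307.
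9. X. Zhong, C. Su, Z. Fan. Empirical Bayes PCA in high dimensions. arXiv:2012.11676.
10. E. Mossel, J. Neeman, A. Sly. Belief propagation, robust reconstruction and optimal recovery of block models. *Ann. Appl. Probab.*, 2016.
11. Y. Gu, Y. Polyanskiy. Uniqueness of BP fixed point for the Potts model and applications to community detection. arXiv:2303.14688.
12. F. Xie, Y. Xu. Efficient estimation for random dot product graphs via a one-step procedure. *JASA*, 2023.
13. H. Robbins. Asymptotically subminimax solutions of compound statistical decision problems. *Second Berkeley Symposium*, 1951.
14. G. Valiant, P. Valiant. Instance optimal learning of discrete distributions. *STOC*, 2016.
15. E. Greenshtein, Y. Ritov. Asymptotic efficiency of simple decisions for the compound decision problem. *IMS Lecture Notes* 57, 2009.
16. Y. Han, J. Niles-Weed. Approximate independence of permutation mixtures. arXiv:2408.09341.
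17. S. Saha, A. Guntuboyina. On the nonparametric maximum likelihood estimator for Gaussian location mixture densities with application to Gaussian denoising. *Ann. Statist.*, 2020.
18. N. Ignatiadis, S. Saha, D. Sun, O. Muralidharan. Empirical Bayes mean estimation with nonparametric errors via order statistic regression on replicated data. *JASA*, 2023.
19. A. Carpentier, S. Delattre, E. Roquain, N. Verzelen. Estimating minimum effect with outlier selection. *Ann. Statist.*, 2021.
20. N. Gillis, S. Vavasis. Fast and robust recursive algorithms for separable nonnegative matrix factorization. *IEEE TPAMI*, 2014.
21. C. Le, E. Levina, R. Vershynin. Concentration and regularization of random graphs. arXiv:1506.00669.
22. A. Maurer. A bound on the deviation probability for sums of non-negative random variables. *JIPAM*, 2003.
23. I. Csiszár, P. Shields. *Information Theory and Statistics: A Tutorial*, 2004.

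## Appendix A. Basic properties

We use four published results.

**Regularization** [21, Theorem 2.1]. Let $X$ be the adjacency matrix of a graph on $N$ vertices with independent edges of probability at most $\rho$. With probability at least $1-N^{-2}$, the following holds. Deleting the edges at any set of at most $10/\rho$ vertices leaves a matrix $X'$, of maximal degree $d'$, with $\|X'-\mathbb EX\|\le C(\sqrt{N\rho}+\sqrt{d'})$.

**Successive projection** [20]. Let $M$ be well conditioned. Suppose each of finitely many points is within $t\le c$ of $M\Delta$, and each $Me_k$ is within $t$ of one of these points. Then SP returns $\hat M$ with $\min_{\mathcal P}\|\hat M-M\mathcal P\|\le Ct$.

**Lower tails** [22]. For independent $X_i\ge0$,
$$\mathbb P\Big(\sum X_i\le\sum\mathbb EX_i-t\Big)\le\exp\Big(-\frac{t^2}{2\sum\mathbb EX_i^2}\Big).$$

**Types** [23]. A list of length $m$ on $k$ symbols, with empirical law $\nu$, has at least $e^{m\mathsf H(\nu)}/\binom{m+k}k$ distinct arrangements.

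We also need some elementary bounds. If $\|\omega_j\|\le w$ and $\rho|H|\ge1$, expanding the fourth moment gives
$$\mathbb E\Big\|\sum_{j\in H}(A-\Omega)(i,j)\,\omega_j\Big\|^4\le Cw^4(\rho|H|)^2.\tag{1}$$

Bernoulli laws with means $t,t'\in[b\rho,\rho]$ have divergence at most $C(t-t')^2/\rho$. Also,
$$|x^\top By-x'^\top By'|\le\|B^\top(x-x')\|+\|B(y-y')\|.$$
Suppose we change the labels from $(\xi_i)$ to $(\xi_i')$, and observe a set of entries of which at most $k$ involve any one changed node. The two laws then satisfy
$$\mathrm{KL}\le\frac{Ck}{n_c}\sum_i\|\xi_i-\xi_i'\|_*^2.\tag{2}$$

For every kernel $\nu$, we have the variational bound
$$\mathsf I(X;Y\mid Z)\le\mathbb E\,\mathrm{KL}\big(P_{Y\mid X,Z}\,\|\,\nu(\cdot\mid Z)\big).\tag{3}$$

Define the truncated loss $\ell_\Lambda(u)=\min\{s\|u\|^2,\Lambda^2\}$. It is $2\Lambda\sqrt s$-Lipschitz. Consider two equally likely hypotheses with divergence at most $C$, under which a label $\xi$ takes values at distance at least $\alpha/\sqrt s$, where $\alpha\le1$. The two losses of any estimate $z$ sum to at least $\alpha^2/4$. The inequality $\int\min(dP,dP')\ge\frac12e^{-\mathrm{KL}(P\|P')}$ therefore gives
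$$\mathbb E\,\ell_1(z-\xi)\ge c\alpha^2.\tag{4}$$

**Lemma 6.** Let $\mathcal P_S$ minimize $\sum_{j\notin S}\|\mathcal P\hat\xi_j-\xi_j\|^2$. If $\Lambda^2\le bs/8$, then for any sets $S_i$ of size at most $bn/2$,
$$\frac1n\sum_i\ell_\Lambda(\mathcal P_{S_i}\hat\xi_i-\xi_i)\le s\mathcal L.$$

*Proof.* This is immediate if $\mathcal L\ge b/8$. By (I2), for $\mathcal P\ne\mathcal P'$ and $|S|\le bn/2$,
$$\sum_{j\notin S}\|\mathcal P\xi_j-\mathcal P'\xi_j\|^2\ge bn.\tag{5}$$
If $\mathcal L<b/8$, the triangle inequality and (5) show that every $\mathcal P_{S_i}$ is the permutation attaining $\mathcal L$. ∎

**Lemma 7.** Suppose $\mathbb E\|\tilde\xi(T)-\xi\|_*^4\le C$, and $z$ is conditionally independent of $\xi$ given $T$. Then
$$s\operatorname{mmse}(\xi\mid T)\le\mathbb E\,\ell_\Lambda(z-\xi)+C\Lambda^{-2}.$$

*Proof.* Put $z'=z$ if $\sqrt s\,\|z-\tilde\xi\|\le\Lambda/2$, and $z'=\tilde\xi$ otherwise. This is a randomized function of $T$, so its mean squared error is at least the mmse. Let $t=\sqrt s\,\|\tilde\xi-\xi\|$.

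If $t\le\Lambda/4$, then $s\|z'-\xi\|^2\le\ell_\Lambda(z-\xi)$. Indeed, in the first case no truncation occurs, and in the second $\sqrt s\,\|z-\xi\|\ge\Lambda/4\ge t$.

If $t>\Lambda/4$, then $s\|z'-\xi\|^2\le9t^2\le144t^4/\Lambda^2$. Take expectations. ∎

## Appendix B. Analysis of the algorithm

### B.1. Proof of Lemma 1

Part (a) fails with probability at most $C_Le^{-c_L\min(n,n_c)}$, by Hoeffding's inequality for sampling without replacement. This is $o(1/s)$ by (I3) and $s\le K^2n_c$.

Put $N=n+n_c$ and condition on the labels. Each row is zeroed with probability at most $e^{-N\rho}$, independently of the other rows. The probability of zeroing more than $5/\rho$ rows is at most $(eN\rho e^{-N\rho}/5)^{5/\rho}\le e^{-N}$. The same holds for columns. Apply regularization to the associated bipartite graph. Except with probability $2N^{-2}=o(1/s)$,
$$\|A^\circ-\Omega^\circ\|\le C\sqrt{\rho N},\tag{6}$$
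where $\Omega^\circ$ is the corresponding submatrix of $\Omega$. Let $\mathcal G$ be the event that (a) and (6) hold.

*Part (b).* On any union of folds, the second moment matrix of the memberships lies between $(b/2)I_K$ and $I_K$. Hence $\sigma_K(\Omega^\circ)\ge c\rho\sqrt{nn_c}\,\sigma_K(B)$.

Any scaled orthonormal basis of the right singular space has rows $Qy_j$, where the singular values of $Q$ lie in $[1,\sqrt{2/b}]$. By Wedin's theorem and (6), for a suitable basis the empirical rows $\hat g_j$ differ from $Qy_j$ by at most $C/\gamma$ in mean square. Rounding gives
$$\|g_j-Qy_j\|\le2\|\hat g_j-Qy_j\|+\eta^2 .$$
The mean square over $H$ is thus at most $2\eta^4+C/(\eta\gamma)\le3\eta^4$. Consequently $\Gamma_H$ is within $2\eta^2$ of the well-conditioned matrix $Q|H|^{-1}\sum_{j\in H}y_jy_j^\top$.

*Part (c).* Put $F=\rho|H_e|\Gamma_{H_e}B^\top$. By (6), the mean square of $Y_i^e-Fx_i$ over $i\notin I$ is at most $C\rho N|H_e|/n$.

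By (a), the empirical covariance of these $x_i$ is at least $b/2$ on $\mathbf 1^\perp$. So the $(K-1)$st principal variance of the points $Fx_i$ is at least $c\rho^2|H_e|^2s/d$. The ratio of the error to this variance is at most $C/(\eta\gamma)=o(1)$. Weyl's inequality gives the bound on $\|W_e\|$.

Define $M_ex=\big(\mathbf 1^\top x,\;W_e(Fx-\bar Y^e\mathbf 1^\top x)\big)$. Both assertions about $Z_i^e$ follow. The second moment matrix of $(Z_i^e)_{i\notin I}$ is $I_K$, so $M_e$ is well conditioned.

*Part (d).* The statistic $(\rho|H_0|\Gamma_{H_0})^{-1}\sum_gD_i(g)\,g$ has mean $B^\top x_i$. By (1), its fourth central moment is at most $C/d^2$. Replacing $D_i(g)$ by $h\sqrt d\,T_i(g)$ changes it by at most $C\eta^2/\sqrt d$. In Case D, estimate $By_i$ in the same way.

Write $a(\xi)=(B^\top x,By)$, or $a(\xi)=B^\top x$ in Case B. Project the estimate onto the convex set $a(\mathcal X)$, and let $\tilde\xi$ be its preimage. Projection does not increase the error. ∎

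### B.2. Proof of Lemma 2

It suffices to treat the sending side. Condition on $\mathcal B$ and all labels. Lemma 1(c) gives $\beta\ge c\sqrt{Ls}$.

Fix $u\in\mathcal U$, and put $\theta_j=\beta u^\top(0,W_2g_j)$ and $p_j(x)=\rho x^\top By_j$. Then $\max_j|\theta_j|=o(1)$ and $\rho\sum_{j\in H_2}\theta_j^2\le CL^2$. We have $\mathbb Ew_i=e^{\Phi(x_i)}$, where
$$\Phi(x)=\beta u^\top M_2x+\sum_{j\in H_2}\Big\{\log\big(1+p_j(x)(e^{\theta_j}-1)\big)-p_j(x)\theta_j\Big\}.$$
Each summand vanishes at $p_j=0$ and has derivative $O(\theta_j^2)$ in $p_j$. The sum is therefore bounded by $CL^2$ and is $CL^2$-Lipschitz in $x$. The same computation with $2\theta_j$ gives
$$\mathbb Ew_i^2\le C_Le^{2\Phi(x_i)}\le C_Le^{2\Phi^*},\qquad \Phi^*=\max_k\Phi(e_k).$$

Apply the lower tail bound to the pure nodes of a maximizing community. Except with probability $e^{-c_Lm}=o(1/s)$,
$$\sum_{i\in I}w_i\ge\frac{bm}4e^{\Phi^*}.\tag{7}$$

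Write $\hat v(u)=M_1\bar x(u)+\zeta(u)$, where $\bar x(u)=\sum w_ix_i/\sum w_i\in\Delta$. The errors $Z_i^1-M_1x_i$ are centred, mutually independent and independent of the weights. Their variances are at most $C/(\eta s)$. Hence the second moment of $\zeta(u)$ on the event (7) is at most $C_L/(ms)=o(1/s)$.

For each $k$, take $u_k\in\mathcal U$ closest to the direction of $M_2^{-\top}e_k$. Since $\|e_k-x\|\le\sqrt2\,(1-x(k))$, a sufficiently fine net ensures that
$$u_k^\top M_2(e_k-x)\ge c(1-x(k)),\qquad x\in\Delta.$$
As $\beta/L^2\to\infty$, this direction satisfies $\Phi(x)\le\Phi^*-c\beta(1-x(k))$.

Put $t_i=1-x_i(k)$. Using $te^{-c\beta t}\le C/\beta$, we obtain
$$\mathbb E\Big(\sum_iw_it_i\Big)^2\le\Big(\sum_it_i\mathbb Ew_i\Big)^2+\sum_it_i^2\,\mathbb Ew_i^2\le\frac{Cm^2+C_Lm}{\beta^2}e^{2\Phi^*}.$$
Thus the second moment of $\|\bar x(u_k)-e_k\|$ on (7) is at most $C/\beta^2\le C\eta/s$.

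The hypotheses of the SP theorem hold at level
$$t=\max_u\|\zeta(u)\|+C\max_k\|\bar x(u_k)-e_k\|$$
whenever $t\le c$. Hence $\varepsilon\le C\min(t,1)$ always. Since $|\mathcal U|\le C$, the lemma follows. ∎

### B.3. Proof of Lemma 3

Let $S$ be the number of distinct signatures in $I$. The mean of each count $D_i(g)$ is $\sqrt d$-Lipschitz in the label for the $*$-norm. The variances of a node's counts sum to at most $2d$. So all its counts are within $t\sqrt d$ of their means, except with probability $2/t^2$. For every $t\ge1$,
$$\mathbb E[S\mid\mathcal B]\le\mathcal N(Ct/h)^{2|\mathcal F|}+2m/t^2 .$$
It follows that $\mathbb E[S\mid\mathcal B]=o(m)$ as $\mathcal N/n\to0$.

Given $\mathcal B$ and the labels, the vectors $Z_i^1$ are independent of each other and of all signatures. Each signature class therefore contributes at most $C/(\eta s)$ to the expectation of $\sum_{i\in I}\|\bar Z_i-M\bar\xi_i\|^2$. This expectation is thus $o(m/s)$.

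If $\varepsilon\le c$, then for every $z$ and every $\xi\in\mathcal X$,
$$\|\mathcal P\hat M^{-1}z-\xi\|\le C(\|z-M\xi\|+\varepsilon).\tag{8}$$
Projection gives $\|\mathcal P\hat\xi_i-\bar\xi_i\|\le C(\|\bar Z_i-M\bar\xi_i\|+\varepsilon)$. This also holds when $\varepsilon>c$, because $\mathcal X$ is bounded. Lemma 2 completes the proof. ∎

Using only $S\le m$, the same argument gives the bound $C_L/s$ with no condition on $\mathcal N$.

## Appendix C. Proof of optimality

### C.1. Proof of Lemma 4

Condition on $\mathcal B$ throughout. Let $O_i$ consist of the entries between node $i$ and $H_0$, in both directions in Case D. Given the labels, the $O_i$ are independent with laws $P_{\xi_i}$. The signature $T_i$ is a function of $O_i$.

*Step 1: nearby labels.* Drop the index $i$ and define
$$\kappa(\xi,\xi')=\mathbb E_\xi\,\mathrm{KL}\big(P_\xi(\cdot\mid T)\,\|\,P_{\xi'}(\cdot\mid T)\big).$$
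The chain rule and (2) give $\kappa\le C\|\xi-\xi'\|_*^2$. We claim that
$$\kappa(\xi,\xi')\le C\eta\qquad\text{if }\|\xi-\xi'\|_*\le L.\tag{9}$$

Up to a constant, the outgoing edges contribute $\sum_{j\in H_0}A(i,j)\theta(y_j)$ to $\log(dP_\xi/dP_{\xi'})$, where
$$\theta(y)=\operatorname{logit}(\rho x^\top By)-\operatorname{logit}(\rho x'^\top By).$$
The first two derivatives of $t\mapsto\operatorname{logit}(\rho t)$ are bounded on $[b,1]$. Hence the supremum and the Lipschitz constant of $\theta$ on $\Delta$ are at most $C\|B^\top(x-x')\|\le CL/\sqrt d$.

Let $y(g)$ be the projection of $Q^{-1}g$ onto $\Delta$, and put $\delta_j=\theta(y_j)-\theta(y(g_j))$. The contribution above equals a function of $T$ plus $r_1+r_2$, where
$$r_1=\sum_{j\in H_0}\big(A(i,j)-\mathbb E_\xi A(i,j)\big)\delta_j,\qquad r_2=\sum_g\theta(y(g))\big(D(g)-h\sqrt d\,T(g)\big).$$
We have $|r_2|\le CLh|\mathcal F|=C\eta$. Also $\mathbb E_\xi r_1=0$ and $|\delta_j|\le1$. By Lemma 1(b),
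$$\log\mathbb E_\xi e^{-r_1}\le\rho\sum_j\delta_j^2\le CL^2\eta^4 .$$
In Case D, the incoming edges add independent terms with the same bounds. Let $r$ be the total remainder. The conditional likelihood ratio given $T$ is $e^r\,\mathbb E_\xi[e^{-r}\mid T]$. Jensen's inequality now gives
$$\kappa\le\mathbb E_\xi r+\log\mathbb E_\xi e^{-r}\le C\eta,$$
which is (9).

*Step 2: one node.* Introduce the auxiliary observation $U=\sqrt d\,a(\xi)+\sqrt L\,\zeta$, where $\zeta$ is an independent standard Gaussian vector. Let $\xi'$ minimize $\|U-\sqrt d\,a(\cdot)\|$ over $\mathcal X$. Then $\|\xi'-\xi\|_*\le\sqrt L\,\|\zeta\|$.

Apply (3) twice. For $U$, use the Gaussian kernel centred at $\sqrt d\,a(\tilde\xi(T))$. For $O$, use $P_{\xi'}(\cdot\mid T)$. This yields
$$\mathsf I(\xi;O\mid T)\le\mathsf I(\xi;U\mid T)+\mathsf I(\xi;O\mid T,U)\le\frac{\mathbb E\|\xi-\tilde\xi\|_*^2}{2L}+\mathbb E\kappa(\xi,\xi').$$
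The event $\|\xi-\xi'\|_*>L$ contributes at most $CL^{-4}\mathbb E(\sqrt L\,\|\zeta\|)^6\le C\eta$ to the last term. By (9) and Lemma 1(d),
$$\mathsf I(\xi;O\mid T)\le C\eta.\tag{10}$$
Also $\mathsf I(\xi_i;T_i\mid q_i)\le C\eta^2$, by (2) and (3) with the label replaced by $q_i$. The chain rule gives
$$\mathsf I(\xi_i;O_i)\le\mathsf I(q_i;T_i)+C\eta.\tag{11}$$

*Step 3: the whole fold.* Use bold letters for vectors indexed by $I$. Each node of $I$ has at most $C\eta n_c$ entries outside $\mathbf O$, counting its entries with other nodes of $I$. In (3), generate these entries from the labels $\tilde\xi(T_i)$. Then (2) and Lemma 1(d) give $\mathsf I(\boldsymbol\xi;A\mid\mathbf O)\le C\eta m$.

Conditional independence gives $\mathsf I(\boldsymbol\xi;\mathbf O)\le\sum_i\mathsf I(\xi_i;O_i)$. With (11) and exchangeability, we obtain
$$\mathsf I(\mathbf q;A)\le\mathsf I(\boldsymbol\xi;A)\le m\,\mathsf I(q_i;T_i)+C\eta m .$$

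The vector $\mathbf q$ is uniform over the arrangements of a list on $\mathcal N'=o(m)$ symbols. By the bound on types, $\mathsf H(\mathbf q)\ge m\mathsf H(q_i)-o(m)$. Therefore
$$m\,\mathsf H(q_i\mid A)\ge\mathsf H(\mathbf q)-\mathsf I(\mathbf q;A)\ge m\,\mathsf H(q_i\mid T_i)-C\eta m .$$
Since $T_i$ is a function of $A$, this is the assertion. ∎

### C.2. Proof of Theorem 1

Put $\Lambda=\eta^{-1/8}$. In run $l$, on $\mathcal G$, define
$$\psi(T_i)=\mathbb E[\xi_i\mid T_i,\mathcal B],\qquad \mathcal E_l=\mathbb E\big[\|\psi(T_i)-\xi_i\|^2\mid\mathcal B\big].$$
Neither the function $\psi$ nor $\mathcal E_l$ depends on the choice of $i\in I_l$. Set $\mathcal E_l=0$ off $\mathcal G$, and put
$$\mathcal E=\sum_l\frac{|I_l|}n\,\mathbb E\mathcal E_l .$$
Lemma 1(d) gives $s\mathcal E\le C$. We compare $\mathcal E$ with each of the three risks.

*Step 1: the algorithm.* Averaging minimizes squared error within each signature class, so
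$$\sum_{i\in I}\|\bar\xi_i-\xi_i\|^2\le\sum_{i\in I}\|\psi(T_i)-\xi_i\|^2 .$$
Suppose that $\mathcal G$ and $\varepsilon\le c$ hold in both runs 1 and $l$, for a small constant $c$. By (8) and Lemma 1(c), each family of vectors used in the final matching has total squared error below $bn/16$, after its own permutation. By (5), the matching is then correct.

Lemmas 1 and 2 bound the probability of the opposite event by $C\eta/s$. The squared error of any node is at most 4. Lemma 3 and Minkowski's inequality therefore give
$$sR(\mathrm{PoolSP})\le\big(\sqrt{s\mathcal E}+C\sqrt\eta\big)^2+C\eta\le s\mathcal E+C\sqrt\eta.\tag{12}$$
With no condition on $\mathcal N$, the same argument gives $R(\mathrm{PoolSP})\le C_L/s$.

*Step 2: the oracle.* The initial shuffle produces exactly the random order of Definition 1. Take any oracle estimator $\hat\xi^{\,o}$. For $i\in I$, put $z(A)=\mathcal P_I\hat\xi_i^{\,o}$, with $\mathcal P_I$ as in Lemma 6. Given $\mathcal B$, this depends only on $A$.

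Condition on $\mathcal B$ in $\mathcal G$. Draw $A'$ from the law of $A$ given $T_i$, conditionally independently of everything else. By Lemma 4 and Pinsker's inequality, $(q_i,A)$ and $(q_i,A')$ are within $C\sqrt\eta$ in total variation. Since $\sqrt s\,\|q_i-\xi_i\|\le\eta$,
$$\mathbb E\,\ell_\Lambda(z(A')-\xi_i)\le\mathbb E\,\ell_\Lambda(z(A)-\xi_i)+C\Lambda^2\sqrt\eta+4\Lambda\eta .$$
Lemma 7 applies to $z(A')$. Average over $\mathcal B$ and over all nodes, apply Lemma 6, and take the infimum over oracle estimators. We obtain
$$s\mathcal E\le sR^*+C\eta^{1/4}.\tag{13}$$

*Step 3: the one-node risk.* Condition on $\mathcal B$ in $\mathcal G$. Let $\mu_I$ and $\mu$ be the empirical laws of the labels in $I$ and in the whole instance.

First draw $\xi\sim\mu_I$. Let $O^+$ be its observation in the experiment of Definition 2, and let $T$ be the signature computed from $O^+$. By (10), and by (2) and (3) for the entries outside $H_0$, we have $\mathsf I(\xi;O^+\mid T)\le C\eta$. Resample $O^+$ given $T$, and apply Pinsker's inequality and Lemma 7 to the rule that attains $G$. This shows that $\mathcal E_l$ is at most the risk of that rule under $\mu_I$, plus $C\eta^{1/4}/s$. The weighted average of the laws $\mu_{I_l}$ is $\mu$. Hence
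$$s\mathcal E\le sG+C\eta^{1/4}.\tag{14}$$

Conversely, draw $\xi^\circ\sim\mu$, with signature $T^\circ$. Let $t_I$ be the total variation distance between the laws of the rounded label $q$ under $\mu_I$ and under $\mu$. The variance bound for sampling without replacement and Cauchy–Schwarz give $\mathbb Et_I\le\sqrt{\mathcal N'/m}=o(1)$.

By (2) and Pinsker's inequality, we can couple the two draws so that $\|\xi-\xi^\circ\|_*\le2\eta$ and $T=T^\circ$, except with probability $t_I+C\eta$. Lemma 7, applied to $\psi(T^\circ)$, gives
$$sG\le s\operatorname{mmse}(\xi^\circ\mid T^\circ)\le s\mathcal E_l+\Lambda^2(t_I+C\eta)+4\Lambda\eta+C\Lambda^{-2}.$$
Average, using $G\le4$ and $\mathbb P(\mathcal G^c)=o(1/s)$. This gives
$$sG\le s\mathcal E+C\eta^{1/4}.\tag{15}$$

Finally, $R^*\le R(\mathrm{PoolSP})$ because of the initial shuffle. By (12)–(15), the three risks are within $C\eta^{1/4}/s$ of one another. Choose $L$ large and then $\delta$ small. ∎

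## Appendix D. Proof of the threshold

### D.1. Proof of Lemma 5

(a) Apply Lemma 6 with $\Lambda=1$, taking $S_i$ to be the pair that contains $i$ when there is one. For a given pair, reveal the whole arrangement except the order within that pair. The two remaining hypotheses are equally likely, and their divergence is at most $C$ by (2). The estimate $\mathcal P_{S_i}\hat\xi_i$ depends only on $A$ and the revealed information. By (4), each pair contributes at least $c\alpha^2/n$ to $s\,\mathbb E\mathcal L$.

(b) We construct an oracle estimator. Run the PCA step with $L=L_0$, and consider one fold on $\mathcal G$. Write $Y_i=Y_i^1$, concatenating both sides in Case D. Given $\mathcal B$ and the labels, the $Y_i$, $i\in I$, are independent with means $F\xi_i$, where $F$ is block diagonal in Case D. By Lemma 1(b) and (1),
$$\|F(\xi-\xi')\|\ge c\sqrt d\,\|\xi-\xi'\|_*,\qquad \mathbb E\|Y_i-F\xi_i\|^4\le Cd^2.$$

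Let $r=C_1\sqrt d$ for a large constant $C_1$. Call a node *bad* if it is outside the $K$ pure groups or if $\|Y_i-F\xi_i\|>r$. Except with probability $e^{-cn}=o(1/s)$, the fold has at most $c_0m/5$ bad nodes, and its consecutive group sizes differ by at least $c_0m/2$. The group means $f_1,\dots,f_K$ are at mutual distance at least $c\sqrt{ds}\gg r$.

For $k=1,\dots,K$, choose $\hat f_k$ at distance more than $4r$ from the earlier choices so that its ball of radius $r$ contains as many $Y_i$ as possible. We claim that $\|\hat f_k-f_k\|\le2r$.

Assume this for the earlier indices. Then $f_k$ is admissible, and its ball contains all good nodes of group $k$. An admissible ball centred more than $2r$ from $f_k$ contains no good node of groups $1,\dots,k$, and good nodes of at most one later group. It contains fewer points, because the gap in group sizes exceeds twice the number of bad nodes. This proves the claim.

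The vectors $\hat f_k$ determine a matrix $\hat F$ with $\|\hat F-F\|\le Cr$. Let $\hat\xi_i$ minimize $\|Y_i-\hat F\xi\|$ over the known list of labels. Then
$$\|\hat\xi_i-\xi_i\|_*\le C\big(1+\|Y_i-F\xi_i\|/\sqrt d\big),$$
and the right side has bounded fourth moment. The left side is either zero or at least $r_i$. Its second moment on the good events is therefore at most $C/r_i^2$. The exceptional events contribute $o(1)$ to $sR^*$. ∎

### D.2. Proof of Theorem 2

Let $t\ge4$ be a constant to be chosen. In the ball of radius $1/(4K)$ about the centre of $\mathcal X$, take a maximal $t$-separated set for the $*$-norm. A $*$-ball of radius $t$ has Euclidean volume $Ct^p/\mathcal V$, so this set has at least $c\mathcal V/t^p$ points. Keep
$$k=\big\lfloor\min\{c_0n/20,\;c\mathcal V/t^p\}\big\rfloor$$
of them, and call them $\zeta_1,\dots,\zeta_k$.

Let $v$ be a unit eigenvector for $s$, so that $\|v/\sqrt s\|_*=1$. For $\omega\in\{0,1\}^k$, give node $i\le k$ the label $\zeta_i+\omega_iv/\sqrt s$. Complete these labels to an anchored instance by fixed pure groups. In Case B, fix any $\Pi_c$ satisfying (I2).

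The first $k$ nodes have $r_i\ge t-2$, and the others have $r_i\ge c\sqrt s$. Lemma 5(b) gives, uniformly in $\omega$,
$$sR^*(\omega)\le\frac{Ck}{nt^2}+o(1).$$

Now draw $\omega$ uniformly and take any estimator. Given all the other labels, node $i\le k$ has two equally likely labels at distance $1/\sqrt s$. By (2), the corresponding laws have divergence at most $C$. Lemma 6 with $S_i=\{i\}$, together with (4), gives
$$s\,\mathbb E_\omega R(\hat\xi;\omega)\ge c_1k/n,$$
where $c_1$ does not depend on $t$. Choose $t$ so that $C/t^2\le c_1/2$. Subtracting the two bounds gives
$$\mathfrak R\ge\frac{c_1k}{2n}-o(1)\ge c\min\{1,\mathcal V/n\}-o(1).$$

Thus $\mathfrak R\to0$ forces $\mathcal V=o(n)$. Conversely, if $\mathcal V=o(n)$, then $\mathcal N=o(n)$ uniformly over instances. Theorem 1 gives $\limsup\mathfrak R\le\epsilon$ for every $\epsilon>0$, so $\mathfrak R\to0$. ∎

### D.3. Proof of Corollary 2

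The form $\|\cdot\|_*^2$ is block diagonal. After transposing if necessary, $s$ has a unit eigenvector $(v,0)$. Put $\bar e=\mathbf 1/K$. Take an anchored instance with two mixed groups, each of size $\lfloor c_0n/40\rfloor$, whose labels are
$$(\bar e,\ \bar e)\qquad\text{and}\qquad\Big(\bar e+\frac v{\sqrt s},\ \bar e+\frac{e_1-e_2}{8K}\Big).$$
Every $r_i$ is at least $c\sqrt s$, and $\mathcal N\le K+2$. By Lemma 5(b) and Theorem 1, PoolSP has risk $o(1/s)$.

For an estimator equivariant under separate permutations, the risk for $\Pi_r$ is unchanged when only the rows are reordered. That risk is therefore at least the oracle risk of the same instance viewed in Case B. There the two mixed groups can be paired as in Lemma 5(a), with $\alpha=1$ and $k\ge cn$. The risk is thus at least $c/s$. ∎
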